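# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR BINNED KERNEL ESTIMATORS OF CURVES

Claude

*Autonomous unpublished manuscript*

Schlee showed that binned kernel estimators of a multivariate density, of its product with a regression curve, and of their derivatives are jointly asymptotically normal at finitely many points when centred at their expectations. We obtain this theorem from one Riemann sum and one Taylor expansion. As in his work, the sample is independent and identically distributed, the kernel has compact support, and in dimension $q$ the bandwidth $h$ and bin width $\beta$ satisfy $h\to0$, $\beta/h\to0$, $nh^q\to\infty$. We require that the conditional moments up to order two, multiplied by the density, be continuous at the points considered, and that the corresponding third moment be bounded near them. The limit may be singular.

Asymptotic normality of kernel estimators goes back to Parzen (1962) for densities. Schuster (1972) treats regression at several points, Susarla and Walter (1981) treat multivariate delta sequences, and Strähl, Ziegel and Dümbgen (2018) treat derivatives of a density. Schafgans and Zinde-Walsh (2026) allow regressors without a density. The effect of binning on accuracy is studied by Hall (1982), Scott and Sheather (1985) and Hall and Wand (1996).

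Our subject is the main limit theorem of Schlee (1979), Theorem 7 of [8]. Its proof there uses lemmas on lattice sums, separate computations of variances and covariances, a multivariate central limit theorem for arrays, and triple sums over the bins. The customary proof for unbinned data also has several stages: a convergence lemma for kernel integrals, the limiting covariances, and a central limit theorem for arrays. To reach Schlee's theorem from it, one must in addition compare the binned estimator with the unbinned one.

Here the binned kernel is regarded as a step function of the observation, and the density is handled by appending a constant 1 to the response. The integral of the squared step function is exactly a Riemann sum, and it is the only kernel integral whose limit is needed. A single crude bound disposes of both the centring and the Taylor remainder. The proof uses no moments of bin counts, no comparison with an unbinned estimator and no central limit theorem. The only limit theorem it quotes is Lévy's continuity theorem.

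The ingredients are classical, and the gain lies in the steps omitted. The representation as a sum over observations, the Riemann sum and the disjointness of the windows all occur in [8], in formula (1.12) and Lemmas 4 and 6. The use of squared weights as an approximate identity belongs to the delta sequence method of Watson and Leadbetter (1964). The expansion of the characteristic function is that of Lyapunov and Lévy.

The proof is complete at the end of Section 3. Section 4 applies the same representation to the bias, to quotients and to the distribution function, and gives a version valid almost everywhere under a second moment condition.

## 1. The estimators and the assumptions

Let $(X_s,Y_s)$, $s=1,\dots,n$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^q\times\mathbb R^p$. Suppose that $X$ has a density $f$ and that, given $X=z$, the vector $Y$ has mean $g(z)$ and covariance matrix $\Sigma(z)$. Versions of these functions are fixed throughout. Put

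$$
V=\begin{pmatrix}Y\\1\end{pmatrix},\qquad
M(z)=f(z)\,E(VV^T\mid X=z)=f(z)\begin{pmatrix}\Sigma(z)+g(z)g(z)^T&g(z)\\ g(z)^T&1\end{pmatrix}.
\tag{1.1}
$$

The Euclidean norm of $V$ satisfies $|V|\ge1$. The positive numbers $h=h(n)$ and $\beta=\beta(n)$ obey

$$
h\to0,\qquad \beta/h\to0,\qquad nh^q\to\infty .
\tag{1.2}
$$

We always take $n$ so large that $\beta\le h$. The letter $C$ denotes constants independent of $n$.

Fix a vector $r=(r_1,\dots,r_q)$ of nonnegative integers and write $|r|=\sum r_j$. Let $k$ be a bounded, Riemann integrable probability density on $\mathbb R$ vanishing outside $[-c_0,c_0]$. If $r\ne0$, let $k$ have continuous derivatives up to order $\max r_j$. Then

$$
K(u)=\prod_{j=1}^q k^{(r_j)}(u_j)
$$

is bounded, Riemann integrable and zero outside $[-c_0,c_0]^q$. Sections 2 and 3 use nothing else about $K$. We write

$$
\kappa=\int K(u)^2\,du=\prod_{j=1}^q\int k^{(r_j)}(t)^2\,dt .
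$$

The bins are the cubes $I_\nu=\prod_j\,((\nu_j-1)\beta,\nu_j\beta]$, $\nu\in\mathbb Z^q$. Let $N_\nu$ be the number of $X_s$ in $I_\nu$, and let $\bar y_\nu$ be the mean of the corresponding $Y_s$ (zero for an empty bin). Schlee's estimators of $(gf)^{(r)}$ and $f^{(r)}$ are the two parts of

$$
T_n(x)=\begin{pmatrix}\gamma_n^{(r)}(x)\\ f_n^{(r)}(x)\end{pmatrix}
=h^{-q-|r|}\sum_\nu K\Big(\frac{x-\nu\beta}{h}\Big)\frac{N_\nu}{n}\begin{pmatrix}\bar y_\nu\\1\end{pmatrix}.
$$

We study

$$
Z_n(x)=A_n\big(T_n(x)-ET_n(x)\big),\qquad A_n=(nh^{q+2|r|})^{1/2}.
$$

For $z\in I_\nu$ write $[z]=\nu\beta$. Summing over observations instead of bins gives

$$
A_nT_n(x)=\frac1{\sqrt n}\sum_{s=1}^n w_x(X_s)V_s,\qquad
w_x(z)=h^{-q/2}K\Big(\frac{x-[z]}{h}\Big).
\tag{1.3}
$$

## 2. A basic lemma

Let $c=c_0+1$, and let $B_x=x+[-ch,ch]^q$ be the window around $x$.

**Lemma.** *We have*

$$
|w_x|\le Ch^{-q/2}\,\mathbf 1_{B_x}.
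\tag{2.1}
$$

*If $u$ is measurable and continuous at $x$, then*

$$
\int w_x(z)^2u(z)\,dz\to\kappa\,u(x).
\tag{2.2}
$$

**Proof.** The function $K$ is bounded and vanishes outside $[-c_0,c_0]^q$, and each coordinate of $z-[z]$ is at most $h$ in absolute value. This gives (2.1).

Since $w_x$ is constant on each bin,

$$
\int w_x^2=\Big(\frac\beta h\Big)^q\sum_\nu K\Big(\frac{x-\nu\beta}{h}\Big)^2 .
$$

This is a Riemann sum of $K^2$ over the cubes $(x-I_\nu)/h$. Their side $\beta/h$ tends to zero, so the sum tends to $\kappa$. As $w_x$ vanishes outside $B_x$ and $\sup_{B_x}|u-u(x)|\to0$, (2.2) follows. ∎

## 3. Joint asymptotic normality

Lévy's continuity theorem [1, Section 29] states that random vectors converge in distribution to a random vector $Z$ if their characteristic functions converge pointwise to that of $Z$.

**Theorem 1.** *Under the assumptions of Section 1, let $x_1,\dots,x_l$ be distinct points at which $M$ is continuous. Suppose that $\rho(z)=f(z)E(|V|^3\mid X=z)$ is bounded in a neighbourhood of each of them. Then $(Z_n(x_1),\dots,Z_n(x_l))$ converges in distribution to the centred normal law whose covariance matrix is block diagonal with blocks $\kappa M(x_1),\dots,\kappa M(x_l)$.*

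**Proof.** Take $n$ so large that the windows $B_{x_a}$ are disjoint and $\rho$ is bounded on their union $B$. Fix $t_1,\dots,t_l\in\mathbb R^{p+1}$ and put

$$
\xi=\sum_{a=1}^l w_{x_a}(X)\,t_a^TV,\qquad \eta=\xi-E\xi .
$$

By (1.3), $\sum_a t_a^TZ_n(x_a)$ is a sum of $n$ independent copies of $\eta/\sqrt n$.

At most one term of $\xi$ is nonzero, so (2.2) gives

$$
E\xi^2=\sum_a\int w_{x_a}(z)^2\;t_a^TM(z)t_a\,dz\;\longrightarrow\;\sigma^2:=\kappa\sum_a t_a^TM(x_a)t_a .
\tag{3.1}
$$

By (2.1) and $|V|\le|V|^3$,

$$
E|\xi|^d\le Ch^{-dq/2}\int_B\rho=O(h^{q-dq/2}),\qquad d=1,3 .
\tag{3.2}
$$

Hence $E\xi\to0$, $E\eta^2\to\sigma^2$, and $E|\eta|^3\le8E|\xi|^3=O(h^{-q/2})=o(\sqrt n)$. Since $E\eta=0$ and $|e^{iy}-1-iy+y^2/2|\le|y|^3$ for real $y$,

$$
E\exp\Big(i\sum_a t_a^TZ_n(x_a)\Big)=\big(Ee^{i\eta/\sqrt n}\big)^n
=\Big(1-\frac{\sigma^2+o(1)}{2n}\Big)^n\longrightarrow e^{-\sigma^2/2}.
\tag{3.3}
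$$

The limit is the characteristic function of the stated normal law at $(t_1,\dots,t_l)$. ∎

**Theorem 1 contains Theorem 7 of [8].** The assumptions of Section 1 are among those made there, and the covariance block in formula (4.6) of [8] is $\kappa M(x)$. Schlee assumes that this matrix is positive definite and continuous near each $x_a$, that $f(x_a)>0$, and that the conditional third absolute central moments $\mu_{3,j}$ of the components $Y^{(j)}$ of $Y$ are bounded.

Thus $M$ is continuous at $x_a$. Its entries include $f$ and $fg$, so $f$ and $g$ are bounded near $x_a$. The inequality

$$
E\big(|Y^{(j)}|^3\mid X=z\big)\le4\big(\mu_{3,j}(z)+|g_j(z)|^3\big)
$$

now shows that $\rho$ is bounded near $x_a$, and Theorem 1 applies. Theorem 1 itself needs neither positive definiteness nor Schlee's continuity assumptions on $\mu_3$, $f^{(r)}$ and $(gf)^{(r)}$.

## 4. Bias and further limit theorems

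Put $\varphi=(fg^T,f)^T$ and $K_0(u)=\prod_jk(u_j)$. Where $\varphi^{(r)}$ exists, the bias is $b_n(x)=ET_n(x)-\varphi^{(r)}(x)$.

**Theorem 2.** *Let $k$ have continuous derivatives up to order $1+\max r_j$. Let the derivatives $\varphi^{(\alpha)}$, $0\le\alpha_j\le r_j$, exist and be continuous near $x$. Then*

$$
ET_n(x)=\int K_0(u)\,\varphi^{(r)}(x-hu)\,du+O(\beta h^{-|r|-1}).
\tag{4.1}
$$

*In particular $b_n(x)\to0$ if $\beta h^{-|r|-1}\to0$. If $k$ is even and $\varphi^{(r)}$ is twice continuously differentiable near $x$, then, with $\Delta$ the Laplacian,*

$$
b_n(x)=\frac{h^2}2\,\Delta\varphi^{(r)}(x)\int t^2k(t)\,dt+o(h^2)+O(\beta h^{-|r|-1}).
$$

**Proof.** By (1.3),

$$
ET_n(x)=h^{-q-|r|}\int_{B_x}K\Big(\frac{x-[z]}h\Big)\varphi(z)\,dz .
$$

Now $K$ is Lipschitz and $B_x$ has volume $O(h^q)$, so replacing $[z]$ by $z$ costs $O(\beta h^{-|r|-1})$. The substitution $z=x-hu$ and integration by parts give (4.1). The last assertion follows from Taylor's formula, because the first and the mixed second moments of $K_0$ vanish. ∎

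**Theorem 3.** *In addition to the assumptions of Theorem 1, suppose that $A_n\to\infty$ and that, for each $a$, $\varphi^{(r)}(x_a)$ exists, $f^{(r)}(x_a)\ne0$ and $A_nb_n(x_a)\to0$. Put $v=(gf)^{(r)}/f^{(r)}$, and read a quotient with zero denominator as zero. Then the vectors*

$$
A_n\Big(\frac{\gamma_n^{(r)}(x_a)}{f_n^{(r)}(x_a)}-v(x_a)\Big),\qquad a=1,\dots,l,
$$

*converge jointly in distribution to independent centred normal vectors. Their covariance matrices are the values at $x_a$ of*

$$
\frac{\kappa f}{(f^{(r)})^2}\Big(\Sigma+(g-v)(g-v)^T\Big).
\tag{4.2}
$$

**Proof.** All functions are evaluated at $x_a$. We have $A_n(T_n-\varphi^{(r)})=Z_n+o(1)$, so $f_n^{(r)}\to f^{(r)}$ in probability. The matrix $D=(\mathrm{Id}_p,\,-v)$ annihilates $\varphi^{(r)}$. Therefore, with probability tending to one,

$$
A_n\big(\gamma_n^{(r)}/f_n^{(r)}-v\big)=D\,(Z_n+o(1))/f_n^{(r)} .
$$

By (1.1), $DMD^T=f\,(\Sigma+(g-v)(g-v)^T)$. Theorem 1 and Slutsky's lemma finish the proof. ∎

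This corresponds to Theorem 8 of [8]. The bias condition there implies ours, since $nh^{q+|r|}=A_n(nh^q)^{1/2}$. We state $A_n\to\infty$ explicitly because the denominator must be consistent.

For $r=0$ we have $v=g$, and (4.2) agrees with formula (4.7) of [8]. For $r\ne0$ that formula needs correction. When $p=1$ it has $g(g-v)$ in place of $(g-v)^2$. Adding a constant to $Y$ leaves the limit law unchanged, but changes $g(g-v)$ unless $g=v$.

Next let $F$ be the distribution function of $X$. Its smoothed estimator is

$$
\tilde F_n(x)=\frac1n\sum_{s=1}^nH\Big(\frac{x-[X_s]}h\Big),\qquad H(u)=\prod_{j=1}^q\int_{-\infty}^{u_j}k(t)\,dt .
$$

The following statement contains Theorem 9 of [8] and does not require a density. Inequalities and minima of vectors are taken coordinatewise.

**Theorem 4.** *If $F$ is continuous at $x_1,\dots,x_l$, then the variables $\sqrt n(\tilde F_n(x_a)-E\tilde F_n(x_a))$ converge jointly in distribution to a centred normal vector with covariances $F(x_a\wedge x_b)-F(x_a)F(x_b)$.*

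**Proof.** Let $\delta=(ch,\dots,ch)$. Both $H((x-[z])/h)$ and $\mathbf 1\{z\le x\}$ lie between $\mathbf 1\{z\le x-\delta\}$ and $\mathbf 1\{z\le x+\delta\}$. Hence the empirical distribution function $F_n$ satisfies

$$
n\operatorname{Var}\big(\tilde F_n(x_a)-F_n(x_a)\big)\le F(x_a+\delta)-F(x_a-\delta)\to0 .
$$

We may therefore replace $\tilde F_n$ by $F_n$. The assertion is then the ordinary central limit theorem for the independent, identically distributed vectors $(\mathbf 1\{X_s\le x_a\})_{a\le l}$. ∎

Finally, continuity and third moments can be dropped from Theorem 1 if a null set of points is excluded. We use Lebesgue's differentiation theorem [6, Chapter 7]: for integrable $u$ and almost every $x$,

$$
h^{-q}\int_{B_x}|u(z)-u(x)|\,dz\to0\qquad(h\to0).
\tag{4.3}
$$

Devroye (1981) uses differentiation of integrals in a similar way to prove consistency.

**Theorem 5.** *Under the assumptions of Section 1, let $E|Y|^2<\infty$. There is a Lebesgue null set such that the conclusion of Theorem 1 holds for all distinct $x_1,\dots,x_l$ outside it.*

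**Proof.** For $L=0,1,2,\dots$ put

$$
\tau_L(z)=f(z)\,E\big(|V|^2\mathbf 1\{|V|>L\}\mid X=z\big).
$$

These functions and the entries of $M$ are integrable. Also $\tau_L\downarrow0$ almost everywhere, since $\int\tau_L\to0$. Discard the null set on which this convergence fails, or on which (4.3) fails for some $\tau_L$ or some entry of $M$.

By (2.1), the limit (2.2) remains true with (4.3) in place of continuity. So (3.1) holds. Moreover $E|\xi|\le Ch^{-q/2}\int_B\tau_0\to0$, whence $E\eta^2\to\sigma^2$.

The Taylor remainder used in (3.3) is also at most $y^2$. It therefore suffices to show that

$$
R_n=E\big[\eta^2\min(1,|\eta|/\sqrt n)\big]\to0 .
$$

On $\{|V|\le L\}$ we have $|\eta|/\sqrt n\le CL(nh^q)^{-1/2}+|E\xi|/\sqrt n\to0$, so this event contributes $o(1)$. Its complement contributes at most $2(E\xi)^2+Ch^{-q}\int_B\tau_L$. Thus $\limsup R_n\le C\sum_a\tau_L(x_a)$, with $C$ independent of $L$. Letting $L\to\infty$ completes the proof. ∎

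## REFERENCES

1. P. Billingsley. *Probability and Measure*, 3rd ed. New York, 1995.
2. L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, **9**, 1981, 1310–1319.
3. P. Hall. The influence of rounding errors on some nonparametric estimators of a density and its derivatives. *SIAM J. Appl. Math.*, **42**, 1982, 390–399.
4. P. Hall, M. P. Wand. On the accuracy of binned kernel density estimators. *J. Multivariate Anal.*, **56**, 1996, 165–184.
5. E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.*, **33**, 1962, 1065–1076.
6. W. Rudin. *Real and Complex Analysis*, 3rd ed. New York, 1987.
7. M. Schafgans, V. Zinde-Walsh. Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750, 2026.
8. W. Schlee. Nonparametric estimation of curves. *Serdica*, **5**, 1979, 186–203.
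9. E. F. Schuster. Joint asymptotic distribution of the estimated regression function at a finite number of distinct points. *Ann. Math. Statist.*, **43**, 1972, 84–88.
10. D. W. Scott, S. J. Sheather. Kernel density estimation with binned data. *Comm. Statist. Theory Methods*, **14**, 1985, 1353–1359.
11. C. Strähl, J. F. Ziegel, L. Dümbgen. Local estimation of a multivariate density and its derivatives. arXiv:1812.09322, 2018.
12. V. Susarla, G. Walter. Estimation of a multivariate density function using delta sequences. *Ann. Statist.*, **9**, 1981, 347–355.
13. G. S. Watson, M. R. Leadbetter. Hazard analysis II. *Sankhyā Ser. A*, **26**, 1964, 101–116.
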